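# A Dichotomy for Exact Parallel Inference in Regular Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive algorithm of T'Joens, Krak, De Bock and de Cooman computes lower and upper expectations in an imprecise Markov chain by treating $n$ time points one after another. We ask whether parallel computation can reduce this to polylogarithmic time. We answer the question for exact computation in every fixed regular chain whose rows are rational polytopes. Polylogarithmic time is possible if all rows are precise or all rows are vacuous. With quasi-polynomially many processors, it is also possible for a repeatedly tossed coin whose probability interval is centred at $1/2$. For every other such chain the problem is P-complete. For these hard chains we also prove unconditionally that an algorithm making $K$ linear comparisons per round needs $\Theta(n/\log K)$ rounds. Finally, we give a corresponding classification of two-state chains for inferences with non-negative multipliers.

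## 1 Introduction

Many inferences for Markov chains are computed by a recursion over time. Such a recursion looks sequential, but it need not be executed that way. Each step is an affine map, and affine maps can be composed in a balanced tree [9]. With enough processors, a horizon of length $n$ therefore takes only $O(\log n)$ rounds of matrix multiplication.

An *imprecise* Markov chain replaces each row of the transition matrix by a set of probability mass functions, and each expectation by a lower and an upper expectation. T'Joens, Krak, De Bock and de Cooman [15] showed that a large class of inferences can still be computed with a number of local optimisations that is linear in $n$. The class includes sums, products and finite-horizon hitting probabilities; see [1] for later developments. Their recursion is non-linear. It also allows multipliers of either sign, which couple the lower and upper expectations.

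We determine how far this algorithm can be improved by parallel computation. We fix the chain, take the inference as the input, and ask for exact values. We assume that the chain is regular and that its rows are rational polytopes. Three kinds of chains admit polylogarithmic time: those with precise rows, those with vacuous rows, and one family of coins. For all others the problem is P-complete, and in a linear comparison model $K$ processors give a speed-up of order exactly $\log K$.

The exceptional family is not apparent from the recursion. A coin whose probability of heads lies in $[2/5,3/5]$ can be handled in polylogarithmic time, using quasi-polynomially many processors. For the interval $[2/5,2/3]$, the problem is P-complete.

The closest earlier result that we know is due to Papadimitriou and Tsitsiklis [13]. They proved that solving Markov decision processes is P-complete, and that deterministic ones can be solved quickly in parallel. Their reduction builds a circuit into a growing state space. Specially designed piecewise affine maps are also known to simulate computation in fixed dimension [8]. Here we may neither enlarge nor design the model: hardness is proved for each chain separately, including chains with two states.

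We borrow several techniques. Storing a circuit in the digits of one number follows Helmbold and Mayr [5] and Karloff and Ruzzo [7]. Counting affine pieces by halving follows Gusfield [4] and Lueker, Megiddo and Ramachandran [10], and our algorithm for vacuous rows is an application of their method. Deriving parallel lower bounds from breakpoints follows Mulmuley [12], and producing breakpoints by repeated folding is standard; see [14]. Our contributions are the construction of a fold in every non-exceptional chain and the algorithm for the exceptional coins.

All proofs are in the appendix.

## 2 Preliminaries

Rational numbers are written as fractions of binary integers, and $L$ denotes the length of the input. A problem is in NC if uniform Boolean circuits of polynomial size and polylogarithmic depth solve it. For quasi-NC, the size may be $2^{(\log L)^{O(1)}}$. Depth corresponds to parallel time, and size to the number of processors.

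A decision problem is P-hard if every problem in P reduces to it in logarithmic space. It is P-complete if it also belongs to P. A P-hard problem is not in NC unless $\mathrm P=\mathrm{NC}$, and not in quasi-NC unless all of P is. We use two published facts:

- Evaluating a circuit of two-input NAND gates, listed in topological order and with constant inputs, is P-complete [3].
- Integer division and iterated multiplication can be performed in logarithmic space, and hence in NC [6].

For unconditional bounds we use the *linear comparison model*, a version of Valiant's model [16]. The input is a real vector. In each round, the algorithm chooses $K$ affine functions of the input and learns their signs in $\{-,0,+\}$. Its choices may depend arbitrarily on earlier answers. At the end, it names affine functions whose values at the input are the required outputs. Only rounds are counted.

For intervals $I,J$ and reals $g,h$, we write $g+hI=\{g+hs:s\in I\}$ and $I+J=\{s+t:s\in I,\ t\in J\}$.

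## 3 Imprecise Markov chains

Let $\mathscr X$ be a set of $N$ states. For each state $x$, the *row* $\mathscr T_x$ is a non-empty set of probability mass functions on $\mathscr X$. **Throughout, every row is a convex polytope with rational vertices.** The imprecise Markov chain consists of all processes for which the distribution of $X_{k+1}$ given $X_{1:k}=x_{1:k}$ always belongs to $\mathscr T_{x_k}$. Its lower and upper expectations $\underline{\mathrm E}$ and $\overline{\mathrm E}$ are the infimum and supremum over these processes. We always condition on $X_1$, so the initial model plays no role. The transition operators are

$$[\overline Tv](x)=\max_{p\in\mathscr T_x}\sum_y p(y)v(y),\qquad \underline Tv=-\overline T(-v).$$

The *support* $S_x$ is the set of states $y$ with $p(y)>0$ for some $p\in\mathscr T_x$. We write $x\to y$ if $y\in S_x$. The chain is *regular* if, for some $m\geq1$, there is a walk of length exactly $m$ from every state to every state; see [2]. We call a row

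- *precise* if it has one element, and *imprecise* otherwise;
- *vacuous* if it contains every mass function on its support;
- *balanced* if its support has two states, and the probability of either ranges over $[a,1-a]$ with $0<a<1/2$.

A row consisting of one point mass is both precise and vacuous. A *balanced coin* is a two-state chain whose rows are equal and balanced.

Given real functions $g_0,\dots,g_{n-1}$ and *multipliers* $h_1,\dots,h_{n-1}$ on $\mathscr X$, define

$$\tau_1(x_1)=g_0(x_1),\qquad \tau_{k+1}(x_{1:k+1})=g_k(x_1)+h_k(x_1)\tau_k(x_{2:k+1}).$$

Let $\underline\Upsilon_k(x)$ and $\overline\Upsilon_k(x)$ be the lower and upper expectations of $\tau_k(X_{1:k})$ given $X_1=x$. In interval notation, the algorithm of [15] reads as follows.

**Theorem 1** ([15, Theorem 2])**.** *We have $\underline\Upsilon_1=\overline\Upsilon_1=g_0$ and, for all $k\geq 1$ and $x\in\mathscr X$,*

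$$\big[\underline\Upsilon_{k+1}(x),\overline\Upsilon_{k+1}(x)\big]=g_k(x)+h_k(x)\big[[\underline T\,\underline\Upsilon_k](x),[\overline T\,\overline\Upsilon_k](x)\big].\tag{1}$$

The *inference problem* of a fixed chain is to compute $\underline\Upsilon_n$ and $\overline\Upsilon_n$ exactly from a list of rational $g_k$ and $h_k$. All numbers in (1) have $O(L)$ bits, so the problem is solvable in polynomial time. Constants in asymptotic notation may depend on the chain.

## 4 A dichotomy for the recursive algorithm

We first describe the mechanism behind the result. A *fold* is a map

$$\phi(s)=\max\{\alpha s,-\beta s\}\qquad\text{with rational }\alpha,\beta>0.$$

Folds and translations can read the leading digit of a number, erase it, and modify later digits accordingly. This is enough to evaluate a circuit. Recursion (1) cannot iterate folds in an upper expectation alone, because that expectation is a convex function of the $g_k$. The *midpoint* of the expectation interval is a difference of convex functions, and we place the fold there.

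Consider a coin whose probability of heads ranges over $[a,b]$, with $0<a<b<1$. Its two rows are equal, so the recursion acts on a single interval $[-l,u]$. With multipliers $1$ and $-t$, where $0<t<1$, the linear parts of this action are

$$\begin{pmatrix}p&(1-p)t\\(1-q)t&q\end{pmatrix},\qquad (p,q)\in\{(a,b),(b,b),(b,a)\}.$$

If $a+b<1$, we can choose $t$ so that their determinants have different signs, and this yields a fold. The case $a+b>1$ follows by exchanging heads and tails. If $a+b=1$, the determinants are all positive and the map is injective. We show that compositions of such injective maps have few affine pieces. Among regular chains that are neither precise nor vacuous, this turns out to be the only exception.

**Theorem 2.** *Fix a regular imprecise Markov chain whose rows are rational polytopes.*

1. *If all rows are precise, or all rows are vacuous, its inference problem is in NC.*
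2. *If it is a balanced coin, its inference problem is in quasi-NC, with circuits of size $n^{O(\log n)}L^{O(1)}$.*
3. *In every other case, and for any state $x$, deciding whether $\underline\Upsilon_n(x)+\overline\Upsilon_n(x)>0$ is P-complete.*

In the third case, an algorithm for upper expectations alone would also decide this problem, by running it on $\tau_n$ and $-\tau_n$ in parallel.

The next result needs no complexity assumption. In it, the multipliers are known in advance, and the values of the $g_k$ form the real input vector.

**Theorem 3.** *Fix a chain as in Theorem 2(3). For sufficiently large $n$ and $2\leq K\leq2^n$, the optimal number of rounds for computing $\underline\Upsilon_n$ and $\overline\Upsilon_n$ in the linear comparison model is $\Theta(n/\log K)$, in the worst case over the multipliers.*

In this model, therefore, polynomially many processors improve the linear bound of [15] by only a logarithmic factor.

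## 5 Special cases

**Coins.** Suppose there are two states, and both rows give heads a probability in $[a,b]$, with $a<b$. The problem is P-complete if $a+b\neq1$, and in quasi-NC if $a+b=1$.

**Contaminated chains.** Take a rational transition matrix $T$ on at least two states and a rational $\varepsilon\in(0,1)$. Let $\mathscr T_x$ consist of all $(1-\varepsilon)T(x,\cdot)+\varepsilon q$, where $q$ is any mass function. This chain is regular, and its rows are neither precise nor vacuous. Hence the problem is P-complete for every such $\varepsilon$, however small. The only exception is the $2\times2$ matrix with all entries $1/2$, which gives a balanced coin.

**Mixed rows.** A regular chain whose rows are each precise or vacuous is hard as soon as one row is not precise and another is not vacuous.

**Sums and non-negative multipliers.** Sums, non-negative products and hitting probabilities use only multipliers $h_k\geq0$. For two states we can classify this restricted problem too, without assuming regularity.

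**Theorem 4.** *Fix a chain on $\{0,1\}$ in which the probability of moving from $x$ to $1$ ranges over the rational interval $[a_x,b_x]$.*

1. *If one interval lies in the interior of the other, deciding whether $\overline\Upsilon_n(1)>\overline\Upsilon_n(0)$ is P-complete, even when all multipliers equal $1$.*
2. *Otherwise, the inference problem with non-negative multipliers is in quasi-NC.*

Thus sums $\sum_k f_k(X_k)$ can already be hard for two states. For coins, on the other hand, the hardness in Theorem 2 comes from the negative multipliers that [15] permits.

## 6 Discussion

For regular chains with rational polyhedral rows, Theorem 2 identifies exactly when the inferences of [15] can be computed in quasi-NC, provided that P is not contained in quasi-NC. Known NP-hardness results for credal networks [11] limit the models for which efficient inference is possible. Our result limits the speed of inference within a class that is already tractable.

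The hardness concerns exact values. If $|g_k|,|h_k|\leq1$, each step of (1) is non-expansive in the maximum norm. An inverse-polynomial additive error can then be achieved by retaining $O(\log L)$ bits per number, so that approximation problem is in NC.

We have not classified periodic or reducible chains, or non-negative multipliers with more than two states. We also leave open whether balanced coins admit NC algorithms, and whether comparing a single upper expectation with a given threshold is P-hard.

## References

1. J. De Bock, A. Erreygers, T. Krak. Sum-product laws and efficient algorithms for imprecise Markov chains. *UAI*, PMLR 161:1476–1485, 2021.
2. G. de Cooman, F. Hermans, E. Quaeghebeur. Imprecise Markov chains and their limit behavior. *Probab. Engrg. Inform. Sci.* 23, 2009.
3. R. Greenlaw, H. J. Hoover, W. L. Ruzzo. *Limits to Parallel Computation*. Oxford University Press, 1995.
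4. D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley, 1980.
5. D. Helmbold, E. Mayr. Fast scheduling algorithms on parallel computers. *Advances in Computing Research* 4, 1987.
6. W. Hesse, E. Allender, D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. System Sci.* 65, 2002.
7. H. J. Karloff, W. L. Ruzzo. The iterated mod problem. *Inform. and Comput.* 80, 1989.
8. P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132, 1994.
9. P. M. Kogge, H. S. Stone. A parallel algorithm for the efficient solution of a general class of recurrence equations. *IEEE Trans. Comput.* C-22, 1973.
10. G. S. Lueker, N. Megiddo, V. Ramachandran. Linear programming with two variables per inequality in poly-log time. *SIAM J. Comput.* 19, 1990.
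11. D. D. Mauá, C. P. de Campos, A. Benavoli, A. Antonucci. Probabilistic inference in credal networks: new complexity results. *J. Artif. Intell. Res.* 50:603–637, 2014.
12. K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM J. Comput.* 28, 1999.
13. C. H. Papadimitriou, J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.* 12, 1987.
14. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
15. N. T'Joens, T. Krak, J. De Bock, G. de Cooman. A recursive algorithm for computing inferences in imprecise Markov chains. *ECSQARU*, 2019. arXiv:1905.12968.
16. L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.* 4, 1975.

## Appendix A

### A.1 Iterated folds

**Lemma 1.** *Fix a fold $\phi$. For shifts $c_1,\dots,c_m$, put $s_0=0$ and $s_k=\phi(s_{k-1})+c_k$.*

*(a) Deciding whether $s_m>0$ for given rational shifts is P-hard, even when $s_m\neq0$ is guaranteed.*

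*(b) For every $m$, there are rational $c_2,\dots,c_m$ such that $s_m$, as a function of $c_1\in(-1,1)$, has at least $2^{m-1}$ isolated zeros.*

*Proof.* (a) Let $\kappa=\beta/(2\alpha+2\beta)$. Then $0<\kappa<1/2$ and $2\alpha\kappa=\beta(1-2\kappa)$. For $D>0$, define a conditional subtraction by

$$\operatorname{sub}_D(t)=\begin{cases}t&\text{if }-2D\leq t\leq\kappa D,\\ t-D&\text{if }|t-D|\leq\kappa D.\end{cases}$$

Consider the three steps

$$\begin{aligned}t_1&=\phi\big(t-(1-\kappa)D\big)-2\alpha\kappa D,\\ t_2&=\phi(t_1)-\alpha\beta(2+\kappa)D,\\ t_3&=\phi(t_2)-2\alpha\beta^2D.\end{aligned}$$

In the first range, $t_1=\beta(\kappa D-t)\geq0$. In the second, $t_1=\alpha(t-D-\kappa D)\leq0$. In both ranges, $t_2=-\alpha\beta(\operatorname{sub}_D(t)+2D)\leq0$, and so $t_3=\alpha\beta^2\operatorname{sub}_D(t)$. Since $\phi$ is positively homogeneous, we can account for the factor $\alpha\beta^2$ by scaling all later shifts. It therefore suffices to evaluate a circuit using translations and conditional subtractions.

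Take a NAND circuit with gates $1,\dots,M$ and output gate $M$. Add a gate $M+1$ whose two inputs are both gate $M$. Fix a power of two $Q>1$ with $3/(Q-1)\leq\kappa$, and let $W_k=Q^{M+1-k}$. Before processing gate $j$, we maintain

$$t=\sum_{k=j}^{M+1}d_kW_k.$$

Here $d_k\in\{-1,0,1\}$ is the sum of the inputs of gate $k$, minus one, with unprocessed gates counted as having value $1$. The initial $t$ can be read directly from the circuit. When gate $j$ is processed, its value is $0$ precisely if $d_j=1$.

Let $\mu_{jk}\leq2$ be the number of wires from $j$ to $k$, and put $D_j=W_j+\sum_{k>j}\mu_{jk}W_k$. Then

$$|t-d_jW_j|\leq\frac{W_j}{Q-1},\qquad0\leq D_j-W_j\leq\frac{2W_j}{Q-1}.$$

Hence $\operatorname{sub}_{D_j}(t)$ is defined, and it subtracts $D_j$ precisely if $d_j=1$. This corrects all later digits and leaves a leading digit in $\{-1,0\}$. Adding $W_j$ and applying $\operatorname{sub}_{W_j}$ erases that digit.

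After gate $M$, we have $t=1$ if the circuit outputs $1$, and $t=-1$ otherwise. All shifts are computable in logarithmic space.

(b) Put $r_1=1$, $r_{k+1}=\min\{\alpha,\beta\}r_k/2$ and $c_{k+1}=-r_{k+1}$. The map $\phi+c_{k+1}$ sends each half of $(-r_k,r_k)$ affinely onto an interval containing $(-r_{k+1},r_{k+1})$. By induction, $(-1,1)$ contains $2^{k-1}$ disjoint open intervals that $s_k$ maps affinely onto $(-r_k,r_k)$. Each contains an isolated zero. ∎

### A.2 Building a fold

In this subsection the chain is regular and has an imprecise row. We think of each state as holding an interval. Two operations are available:

- A *transition* gives state $x$ the set of all sums $\sum_yp(y)v(y)$, where $p\in\mathscr T_x$ and each $v(y)$ lies in the interval held by $y$.
- An *affine operation* applies a rational affine map to each interval separately. In particular, it can replace any interval by $\{0\}$.

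Every sequence of operations that starts from rational singletons is a run of (1). To see this, combine consecutive affine operations and insert identities where needed.

**Lemma 2.** *The following can be done by sequences of operations that do not depend on the intervals involved.*

*(a) An interval containing $0$ can be copied from any state to all states.*

*(b) For distinct states $x,z$, there are a state $w$ and distinct $y,y'\in S_w$ such that two intervals containing $0$, held by $x$ and $z$, can be moved to $y$ and $y'$.*

*Proof.* Suppose $0\in I$ and every state $y$ holds $f(y)I$, where $f\geq0$. A transition then gives state $x$ the interval $[\overline Tf](x)I$.

For (a), start with $f$ equal to the indicator of one state. By regularity, $\overline T^mf$ is everywhere positive for some $m$. Perform $m$ transitions and rescale.

For (b), choose the smallest $k\geq1$ for which there are walks

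$$w\to y_1\to\dots\to y_k=x,\qquad w\to y'_1\to\dots\to y'_k=z.$$

Minimality gives $y_i\neq y'_i$ for all $i$. For $1\leq i<k$, it also excludes $y_i\to y'_{i+1}$ and $y'_i\to y_{i+1}$. Suppose $y_{i+1}$ and $y'_{i+1}$ hold the two intervals, and give every other state $\{0\}$. A transition gives $y_i$ and $y'_i$ positive multiples of the respective intervals. Rescale and repeat, ending at $y=y_1$ and $y'=y'_1$. ∎

For $v=(u,l)$, write $I(v)=[-1-l,1+u]$. Let $G:\mathbb R^2\to\mathbb R^2$ be continuous, piecewise linear and positively homogeneous. We call $G$ *realisable* if there are a rational $\lambda>0$ and a fixed sequence of operations with the following property: for all real $v$ near $0$, if every state initially holds $I(v)$, then every state finally holds $I(\lambda G(v))$.

Realisable maps are closed under composition. By an affine operation and Lemma 2(a), $G$ is realisable as soon as we can produce, at one state,

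$$[c-G_2(v),\ c'+G_1(v)]\qquad\text{with rational }c<c'.$$

Suppose state $i$ holds $I$, all other states hold $J$, and $p(i)$ ranges over $[a,b]$ in $\mathscr T_x$. A transition gives $x$ the interval

$$\mathsf C_{a,b}(I,J)=\bigcup_{p\in[a,b]}\big(pI+(1-p)J\big).$$

We repeatedly use the following formula. For $0<t<1$ and sufficiently small $v=(u,l)$ and $v'=(u',l')$,

$$\begin{aligned}&\mathsf C_{a,b}\big(I(v),\,1-t-tI(v')\big)\\&\quad=\Big[c-bl-(1-b)tu',\ \ 1+\max_{p\in\{a,b\}}\big(pu+(1-p)tl'\big)\Big],\end{aligned}\tag{2}$$

where $c=-b+(1-b)(1-2t)<1$. Indeed, the second argument is $[1-2t-tu',1+tl']$. Its lower endpoint exceeds that of $I(v)$, so the minimum uses $p=b$. If $t>1/2$, then $c<0$, and both the second argument and the result contain $0$.

A *crease* is a map $G(v)=(\max\{A\cdot v,B\cdot v\},\,C\cdot v)$, with $A,B,C\in\mathbb Q_{\geq0}^2$, such that

$$(A_1-B_1)(A_2-B_2)<0,\qquad\det(A,C)\det(B,C)<0.\tag{3}$$

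If $A,B,C$ have the same coordinate sum $\sigma>0$, then

$$\det(A,C)=\sigma(A_1-C_1),\qquad\det(B,C)=\sigma(B_1-C_1).\tag{4}$$

In that case, (3) holds precisely when $C_1$ lies strictly between $A_1$ and $B_1$.

**Lemma 3.** *If a crease is realisable, then some realisable $G$ satisfies $G_1(u,l)-G_2(u,l)=\phi(u-l)$ for a fold $\phi$.*

*Proof.* We first show that every positive rational diagonal map is realisable. An imprecise row provides an operation $\mathsf C_{a,b}$ with $a<b$. For rational $t$ near $1$, the interval $\mathsf C_{a,b}(1+tI(v),I(v))$ uses $b$ for its upper endpoint and $a$ for its lower endpoint. It therefore realises

$$(u,l)\mapsto\big((1+b(t-1))u,\ (1+a(t-1))l\big).$$

The ratio of the two coefficients is a non-constant Möbius function of $t$, has rational coefficients, and equals $1$ at $t=1$. It thus takes every rational value near $1$. Every positive rational is a finite product of such values, which proves the claim.

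Now take a realisable crease. By the first condition in (3), we can precompose it with a positive diagonal map so that $A$ and $B$ have equal coordinate sums. By the second, $A,B,C$ are non-zero, so we can postcompose with a positive diagonal map to give $C$ the same sum. These operations preserve (3). The resulting map satisfies

$$G_1(u,l)-G_2(u,l)=\max\{(A_1-C_1)(u-l),\ (B_1-C_1)(u-l)\}.$$

By (4), the two slopes have opposite signs. ∎

**Lemma 4.** *If some row is neither precise, vacuous nor balanced, then a crease is realisable.*

*Proof.* Let $[a_y,b_y]$ be the range of $p(y)$ in that row, and put $Y=\{y:a_y<b_y\}$. Since the row is imprecise, $|Y|\geq2$.

Suppose $a_y+b_y=1$ for all $y\in Y$. A mass function that attains $b_y$ shows that

$$\sum_{y'\neq y}a_{y'}\leq a_y\qquad(y\in Y).$$

Applying this to any two elements of $Y$, we find that their lower probabilities are equal and that all other lower probabilities vanish. In particular, the support is $Y$. If $|Y|=2$, the row is balanced or vacuous. If $|Y|\geq3$, then $a_y=0$ and $b_y=1$ throughout $Y$, so the row is vacuous. Both conclusions are excluded.

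We therefore have an operation $\mathsf C_{a,b}$ with $a<b$ and $a+b\neq1$. Exchanging its arguments replaces $[a,b]$ by $[1-b,1-a]$, so we may assume $a+b<1$. Formula (2) with $v'=v$ realises the map with

$$A=(a,(1-a)t),\qquad B=(b,(1-b)t),\qquad C=((1-b)t,b).$$

We have $A-B=(b-a)(-1,t)$. Since $a<b$ and $a+b<1$, there is a rational $t>0$ with

$$\frac{ab}{(1-a)(1-b)}<t^2<\min\Big\{1,\frac{b^2}{(1-b)^2}\Big\}.$$

For this $t$, $\det(A,C)<0<\det(B,C)$. ∎

**Lemma 5.** *Suppose every row is precise, vacuous or balanced, and the chain falls under Theorem 2(3). Then a crease is realisable.*

*Proof.* We give two constructions and then show that one of them applies. Both use distinct states $x,z$, and states $w,y,y'$ with the property in Lemma 2(b).

*Construction I. Assume that $\mathscr T_z$ is not vacuous, $\mathscr T_x\neq\mathscr T_z$, and $\mathscr T_w$ is imprecise.*

In $\mathscr T_z$, the states of $S_z$ have upper probabilities in $(0,1)$. At least one of them has a different upper probability in $\mathscr T_x$. To see this, suppose they all agree, so that $\mathscr T_x$ is not vacuous.

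- If $\mathscr T_z$ is precise, these upper probabilities sum to $1$ and one is at most $1/2$. Then $\mathscr T_x$ cannot be balanced, so it is the same precise row.
- If $\mathscr T_z$ is balanced, they sum to more than $1$. Then $\mathscr T_x$ cannot be precise, so it is the same balanced row.

Choose $i\in S_z$ at which the upper probabilities differ. Give $i$ the interval $I(v)$ and all other states $-\varepsilon I(v)$, for rational $\varepsilon\in(0,1)$. A row in which $i$ has upper probability $p$ uses $p$ for both endpoints. After rescaling, it produces $I(M_\theta v)$, where

$$M_\theta=\begin{pmatrix}\theta&1-\theta\\1-\theta&\theta\end{pmatrix},\qquad\theta=\frac p{p+(1-p)\varepsilon}.$$

If $p=0$, negate the interval, which changes $\theta=0$ into $\theta=1$. The states $x$ and $z$ now hold, in some order, $I(M_\theta v)$ and $I(M_{\theta'}v)$ with $\theta<\theta'$. Both parameters tend to $1$ as $\varepsilon\to0$.

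Move these intervals to $y,y'$, and give the other states $\{0\}$. On two intervals containing $0$, the row $\mathscr T_w$ then acts as $\mathsf C_{a,b}$ with $a<b$ and $a+b=1$. This operation is symmetric in its arguments. For $1/2<t<1$, form

$$\mathsf C_{a,b}\big(I(M_\theta v),\,1-t-tI(M_{\theta'}v)\big).$$

Formula (2) gives coefficient vectors $A,B,C$ that depend continuously on $t$. Their limits as $t\to1$ have coordinate sum $1$, and first coordinates

$$A_1=a\theta+b(1-\theta'),\quad B_1=b\theta+a(1-\theta'),\quad C_1=b(1-\theta)+a\theta'.$$

Thus $A_1-C_1=\theta-\theta'<0$. Also, $B_1-C_1=b(2\theta-1)-a(2\theta'-1)$ is positive for small $\varepsilon$. Fix such an $\varepsilon$. The strict inequalities (3) hold in the limit, and hence for some rational $t<1$.

*Construction II. Assume that $\mathscr T_x$ is imprecise and $\mathscr T_w$ is precise. Assume also that, for some $i\in S_x$, all elements of $\mathscr T_z$ give $i$ the same probability $\pi\neq1/2$.*

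The probability of $i$ in $\mathscr T_x$ ranges over $[a,b]$, with $a<b$ and $a+b=1$. Give $i$ the interval $I(v)$ and all other states $1-t-tI(v)$, where $1/2<t<1$. After a transition, $x$ and $z$ hold intervals $J$ and $J'$ containing $0$. They are given by (2), with parameters $(a,b)$ and $(\pi,\pi)$ respectively.

Move these intervals to $y,y'$, and give the other states $\{0\}$. Since $\mathscr T_w$ is precise and gives both $y$ and $y'$ positive probability, we can form $J\pm\delta J'$ with $\delta=(b-a)/2$. Choose the plus sign if $\pi<1/2$ and the minus sign otherwise. Put $\rho=\min\{\pi,1-\pi\}<1/2$. As $t\to1$, the coefficient vectors tend to vectors with coordinate sum $1+\delta$ and first coordinates

$$A_1=a+\delta\rho,\qquad B_1=b+\delta\rho,\qquad C_1=a+\delta(1-\rho).$$

Since $A_1<C_1<B_1$, some rational $t<1$ gives a crease.

*Choosing a construction.* Choose $x$ with an imprecise row and $z$ with a non-vacuous row. Call a row *branching* if its support has at least two states. Both chosen rows are branching.

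First suppose that all branching rows have the same two-element support $S$. The rows are not all equal: otherwise they would all be balanced, and regularity would make the chain a balanced coin. Choose $x'$ with $\mathscr T_{x'}\neq\mathscr T_z$, and apply Lemma 2(b) to $x',z$. Necessarily $\{y,y'\}=S=S_x$, so we may take $w=x$. Construction I applies to $x',z$.

In the remaining case, we can arrange that $S_x$ and $S_z$ are not the same two-element set. If they are, take a state with a branching row and a different support. Let it replace $x$ if its row is imprecise. Otherwise its row is precise and non-vacuous, and it can replace $z$.

Now $\mathscr T_x\neq\mathscr T_z$, since a common row would be balanced and have a two-element support. Apply Lemma 2(b) to $x,z$. If $\mathscr T_w$ is imprecise, use Construction I. If it is precise, use Construction II, choosing $i$ as follows.

- If $\mathscr T_z$ is balanced, take $i\in S_x\setminus S_z$, so that $\pi=0$.
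- If $\mathscr T_z$ is precise, it cannot give probability $1/2$ to every state of $S_x$, since $S_x=S_z$ would then have two elements. Take $i\in S_x$ with another probability. ∎

### A.3 Injective recursions in the plane

Let $H$ be the plane or the half-plane $\{(u,l):u+l\geq0\}$. A *planar step* is an injective map $H\to H$ with two properties:

- Each coordinate is the maximum of two affine functions with non-negative linear coefficients. We call their difference a *test*.
- Each test is constant, or $u+l$ is injective on its zero line.

For a sequence of $m$ planar steps, a *cell* is a non-empty set consisting of all starting points with given signs for the $2m$ tests along their trajectories. By induction, a cell is defined within $H$ by $2m$ affine equalities or strict inequalities. It is therefore convex, and every initial composition of the steps is affine on it.

**Lemma 6.** *A sequence of $m$ planar steps has $m^{O(\log m)}$ cells. If the steps are rational, their composition can be evaluated at a rational point by uniform circuits of polylogarithmic depth and size $m^{O(\log m)}L^{O(1)}$.*

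*Proof.* Among sequences of at most $m$ steps, let $R(m)$ be the largest number of cells, and $Z(m)$ the largest number of cells met by one line. We prove that

$$R(m)=O\big(mZ(m)\big),\qquad Z(2m)=O\big(m(R(m)+Z(m))\big).\tag{5}$$

Together these give $Z(2m)=O(m^2)Z(m)$, and hence the bound on cells.

For the first estimate, place a new step before a sequence of $m$ steps. The new step has at most nine cells of its own. By injectivity, their images are disjoint convex sets. The boundaries of these images lie in $O(1)$ lines. The cells of the longer sequence correspond to the non-empty intersections of these images with the old cells. An old cell that meets two images must meet one of the boundary lines, because it is convex. Only $O(Z(m))$ old cells do so. Thus $R(m+1)\leq R(m)+O(Z(m))$.

For the second estimate, consider $2m$ steps, and parametrise the part of a line in $H$ affinely by $t$. Let $\gamma(t)$ be its image after the first $m$ steps. The parameter range splits into at most $Z(m)$ intervals on which $\gamma$ is affine and the tests of those steps have constant signs.

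Fix a non-constant test in one of the last $m$ steps, with zero line $\Lambda$. Let $\Psi$ be the composition from step $m+1$ up to, but not including, the step containing this test. Let $\sigma$ be the sum of the two coordinates of $\Psi$, and put $\Gamma=\Psi^{-1}(\Lambda)$.

The set $\Gamma$ is a union of at most $R(m)$ cells of the last $m$ steps. The function $\sigma$ is injective on $\Gamma$, because $\Psi$ is injective and $u+l$ is injective on $\Lambda$. Hence $\sigma$ maps these cells to pairwise disjoint intervals.

Every step is convex and non-decreasing in each coordinate, so $\sigma\circ\gamma$ is convex. The preimage of an interval under a convex function is a union of at most two intervals. Consequently, $\{t:\gamma(t)\in\Gamma\}$ is covered by at most $2R(m)$ disjoint intervals, on each of which $\gamma$ can meet only one of the cells of $\Gamma$.

Refining by the affine pieces of $\gamma$ leaves at most $2R(m)+Z(m)$ intervals. Within each, the condition $\gamma(t)\in\Gamma$ defines the preimage of a convex set under an affine map, which is an interval. The zero set of the test along our line is therefore a union of at most $2R(m)+Z(m)$ intervals. By continuity, its sign is constant on each gap. Taking the common refinement over the $2m$ tests of the last $m$ steps proves (5).

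For the algorithm, compute the cells and their affine maps in a balanced tree. To merge two consecutive blocks, consider all pairs of cells in parallel. Pull the constraints of the second cell back through the affine map of the first, and retain the pair if the combined system is feasible. The system has $O(m)$ constraints in two variables, so two rounds of Fourier–Motzkin elimination decide feasibility in NC. All coefficients have polynomial length, and the retained lists can be compacted in polylogarithmic depth. After $O(\log m)$ levels, find the cell of the starting point and apply its affine map. ∎

Non-injective steps will be handled by perturbation. The exact outputs of (1) are integer multiples of $1/\Delta$, where $\Delta=2^{O(L)}$ is the product of all input denominators and the $n$-th power of a common denominator of the vertices. Intermediate values are at most $2^{O(L)}$, as are the Lipschitz constants of partial compositions. Changing the coefficients of the steps by $O(\varepsilon)$ therefore changes the outputs by at most $\varepsilon2^{O(L)}$, for $\varepsilon\leq1$. If $\varepsilon=2^{-cL}$ for a sufficiently large constant $c$, rounding to the nearest multiple of $1/\Delta$ recovers the exact outputs in NC.

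### A.4 Proofs of the theorems

**Proof of Theorem 2.** *Part 1.* For precise rows, the lower and upper expectations coincide and (1) is affine. Compose the steps in a balanced tree.

For vacuous rows, collect $\overline\Upsilon_k$ and $-\underline\Upsilon_k$ in a vector $v\in\mathbb R^{2N}$. Each step has the form $v'_i=\max_jF_{ij}(v_j)$, where every $F_{ij}$ is a non-decreasing affine function or is absent. A block of steps has the same form with non-decreasing convex piecewise affine functions. Consecutive blocks combine according to

$$F_{ik}=\max_jF'_{ij}\circ F''_{jk}.$$

If the functions on the right have at most $B$ pieces, each composition has at most $2B$, by monotonicity. Their maximum has at most $4NB$, by convexity. Thus blocks of length at most $n$ have polynomially many pieces. A merge is in NC: form all compositions of affine pieces, remove duplicates, and discard those that are nowhere the unique maximum. A balanced tree of merges proves the claim.

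*Part 2.* Let the states be $0,1$, and let the probability of $0$ range over $[a,b]$, where $0<a<b$ and $a+b=1$. After a transition, both states hold the same interval $[-l,u]$, with $u+l\geq0$. Write $h^\pm=\max\{\pm h,0\}$, and put

$$U_y=g(y)+h^+(y)u+h^-(y)l,\qquad V_y=-g(y)+h^+(y)l+h^-(y)u.$$

The next affine operation and transition send $(u,l)$ to

$$\Big(\max_{p\in\{a,b\}}\big(pU_0+(1-p)U_1\big),\ \max_{q\in\{a,b\}}\big(qV_0+(1-q)V_1\big)\Big).$$

By perturbation, we may assume $h(0)+h(1)\neq0$. We check that this map is a planar step on the half-plane. Up to a positive factor, its tests are $U_0-U_1$ and $V_0-V_1$.

If $h(0)h(1)\geq0$, each test depends on at most one variable. Since $a>0$, one coordinate is a strictly increasing function of $u$, and the other of $l$. The required properties follow.

Otherwise, the symmetry of the coin lets us write $h=(h_0,-h_1)$ with distinct $h_0,h_1>0$. With $d=g(0)-g(1)$, the tests are

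$$d+h_0u-h_1l\qquad\text{and}\qquad-d+h_0l-h_1u.$$

The function $u+l$ is injective on both zero lines. The sum of the tests is $(h_0-h_1)(u+l)$. If $h_0>h_1$, at least one test is non-negative, so we can always choose maximisers with $p+q\geq a+b=1$. If $h_0<h_1$, we can always choose them with $p+q\leq1$.

Integrate along the segment between two points of the half-plane. The difference of their images is their difference multiplied by

$$\begin{pmatrix}ph_0&(1-p)h_1\\(1-q)h_1&qh_0\end{pmatrix},$$

where $p,q\in[a,b]$ are now averages that satisfy the same inequality. The determinant is

$$pq(h_0^2-h_1^2)+(p+q-1)h_1^2.$$

The first term is non-zero, and the second is zero or has the same sign. The map is therefore injective, and Lemma 6 applies.

*Part 3.* Membership in P follows from Theorem 1. By Lemmas 3–5, some realisable $G$ satisfies $G_1(u,l)-G_2(u,l)=\phi(u-l)$ for a fold $\phi$. Absorb the factor $\lambda$ of its realisation into $G$ and $\phi$.

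An imprecise row turns a suitable indicator $g_0$ into a non-degenerate interval. Normalise and copy it, so that all states hold $I(v_0)$ with $v_0=0$. Given shifts $c_1,\dots,c_m$, alternate the realisation of $G$ with translations by $\eta c_k/2$, where $\eta>0$. This produces the intervals $I(v_k)$, with

$$v_k=G(v_{k-1})+\tfrac12\eta c_k(1,-1),$$

as long as the $v_k$ remain in the neighbourhood where the realisation is valid. If $\Lambda\geq1$ is a Lipschitz constant of $G$, then $\|v_k\|_\infty\leq\eta\Lambda^m\sum_j|c_j|$. A negative power of two with polynomial exponent is therefore a sufficiently small choice of $\eta$.

By positive homogeneity, the coordinates of $v_k$ satisfy $u_k-l_k=\eta s_k$, with $s_k$ as in Lemma 1. The resulting inference has $n=O(m)$ time points and satisfies

$$\underline\Upsilon_n(x)+\overline\Upsilon_n(x)=\eta s_m\qquad\text{for every }x.\tag{6}$$

Apart from the translations, it repeats a fixed list of operations, so it can be constructed in logarithmic space. Lemma 1(a) proves P-hardness. ∎

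**Proof of Theorem 3.** Use the construction leading to (6), with $m=\Omega(n)$ and the shifts of Lemma 1(b). Choose one $\eta$ that works for all $c_1\in(-1,1)$. Pad to exactly $n$ time points with steps $g=0$, $h=1$, which preserve a common interval. The multipliers do not depend on $c_1$, and the $g_k$ depend affinely on it.

The values of $c_1$ consistent with a sequence of answers form an interval. One round splits this interval into at most $2K+1$ intervals. On each final interval, the outputs, and hence $s_m$, must be affine. Such an interval contains at most one isolated zero of $s_m$. An algorithm with $r$ rounds therefore satisfies $(2K+1)^r\geq2^{m-1}$, so $r=\Omega(n/\log K)$.

For the upper bound, suppose that optimal vertices are known for all steps so far. The current endpoints are then known affine functions of the input. A step needs a constant number of comparisons between vertices, and has a constant number of possible choices of optimal vertices. We can thus resolve the next $k$ steps with $2^{O(k)}$ simultaneous comparisons, by making the comparisons for every possible sequence of earlier choices. Take $k=\Theta(\log K)$. For bounded $K$, use a constant number of rounds per step. ∎

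**Proof of Theorem 4.** For $s=v(1)-v(0)$, we have $[\overline Tv](x)=v(0)+\max\{a_xs,b_xs\}$. Hence

$$[\overline Tv](1)-[\overline Tv](0)=\begin{cases}(b_1-b_0)s&\text{if }s\geq0,\\(a_1-a_0)s&\text{if }s\leq0.\end{cases}$$

*Part 1.* The two slopes have opposite signs, so this map is a fold in either the variable $s$ or the variable $-s$. With multipliers $1$, the differences $g_k(1)-g_k(0)$ supply arbitrary shifts. Lemma 1(a) gives P-hardness; in the second case, first negate the output of the circuit. Theorem 1 gives membership in P.

*Part 2.* For $h\geq0$, the upper recursion is $v\mapsto g+h\overline Tv$. The lower expectations follow by replacing every $g_k$ by $-g_k$ and negating the result. The two matrices that represent $\overline T$ have determinants $b_1-b_0$ and $a_1-a_0$. By assumption, these are both non-negative or both non-positive. The same holds for all convex combinations of the two matrices, since the determinant is affine on $2\times2$ stochastic matrices.

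In the first case, let $E$ be the identity matrix. In the second, let it exchange the two coordinates. Adding $\varepsilon E$, with $\varepsilon>0$, makes all these determinants non-zero. Integration along segments then shows that

$$v\mapsto g+(h+\varepsilon)(\overline Tv+\varepsilon Ev)$$

is injective on the plane. Its non-constant tests vanish on the line $v(0)=v(1)$, so it is a planar step. Its coefficients differ from the original ones by at most $\varepsilon2^{O(L)}$. Apply Lemma 6 with a sufficiently small $\varepsilon=2^{-O(L)}$, and round. ∎
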